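# Balanced Routing at Most Halves the Optimal Backlog of Symmetric Continuous-Time Queues With Independent Random Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ parallel queues with equal Poisson arrival rates and total load $\rho<1$. Service opportunities form a Poisson process, and each is connected to each queue independently with probability $p$. The Most Balancing (MB) policy is optimal for this system. We ask how much more would be gained if arriving packets had random links of the same kind and were balanced as well. We prove that the mean backlog falls by at most a factor of two, for all $L$, $p$ and $\rho$, and that two is best possible. Equivalently, the optimal mean backlog of the original system lies between $S$ and $2S$, where
$$S=\sum_{i=0}^{L-1}\frac{\rho(1-p)^i}{1-\rho(1-p)^i}.$$
We then study the slotted system with $K$ servers and arrival rate $\alpha$ per queue. Suppose that $\alpha\le 1/2\le\rho$ and that arrivals are either Poisson, or Bernoulli with $\alpha\le1-\rho$. The optimal backlog is then of order $\alpha L+S$, with absolute constants, and the Least Connected Server First/Longest Connected Queue (LCSF/LCQ) heuristic attains this order.

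## 1. Introduction, Model Description and Prior Research

A wireless channel can serve only those users to which it currently has a good link. Capacity is wasted when all of these users have empty queues, so a scheduler should keep the backlog spread over many queues. Al-Zubaidy, Lambadaris and Viniotis [1] measure this spread by an *imbalance index*. They study the MB policies, which minimize the index at every decision, and propose LCSF/LCQ as a cheap approximation. They evaluate the resulting backlog by simulation.

In that model only the servers reduce imbalance, while the arrivals keep creating it. Suppose that each arriving packet also had random links, and were placed so as to minimize the same index. How much smaller would the backlog be? The answer gives a closed formula for the optimal backlog of the original continuous-time system, correct to within a factor of two.

### 1.1 Model Description

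There are $L\ge1$ queues with infinite buffers. Fix $0<p<1$ and put $q=1-p$. A *connected set* contains each queue independently with probability $p$. All connected sets and arrival processes are independent. We compare three systems.

**The dedicated system** is the continuous-time version of the model in [1]. Each of $K$ servers becomes available at the points of its own Poisson process. It then draws a fresh connected set and may remove one packet from a queue in that set. We discard opportunities with an empty set and scale time so that the others occur at total rate 1. Each queue has Poisson arrivals of rate $\rho/L$, where $0<\rho<1$.

**The routed system** has the same servers. Packets arrive in one Poisson stream of rate $\rho$. Each draws a connected set, conditioned to be nonempty, and must join one of its queues immediately.

**The slotted system** is the model of [1]. In each slot, all $K$ servers draw connected sets, and each may remove one packet from a connected queue. Several servers may serve the same queue. Each queue then receives an independent Bernoulli number of packets with mean $\alpha$. We also allow Poisson arrivals with mean $\alpha$.

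A policy may use the past, the current connected sets and additional randomness. We write $EQ$ for the stationary mean of the total number of packets. In the slotted system this is measured at the beginning of a slot.

### 1.2 Previous Work and Our Contributions

Tassiulas and Ephremides [2] proved that serving the longest connected queue (LCQ) is optimal in the symmetric slotted system with one server. Ganti, Modiano and Tsitsiklis [3] treated a bank of servers with common links, and [1] treated servers with independent links. These coupling arguments identify a policy without computing its cost.

For one slotted server, Neely [4] bounded the delay of LCQ by a multiple of $(1-\rho)^{-1}\log\frac1{1-\rho}$, uniformly in $L$. His result allows moderately unequal arrival rates, and its constant depends on $p$. Alanyali and Dashouk [5] and Dieker and Suk [6] obtained limits as $L\to\infty$. The drift method of Eryilmaz and Srikant [7] gives sharp results as $\rho\to1$ with the system fixed. We know of no earlier closed-form estimate that is accurate to a factor of two simultaneously in $L$, $p$ and $\rho$, and of no earlier constant-factor guarantee for LCSF/LCQ.

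Our benchmark is the equilibrium of the routed system, which is known in another guise. After a change of time scale and of $q$ to $1/q$, the generator of this system is a special case of the $q$-boson Pieri operator of van Diejen and Emsiz [8, Appendix A]. Its normalization is a classical Hall–Littlewood sum [9]. We include a short direct proof and claim no novelty for the algebra.

Our main contributions are the following.

1. We prove that the optimal backlog of the dedicated system is at most twice that of the routed system, and that the constant is sharp (Theorem 1).
2. We bound the backlog of the slotted system from below for every policy when $\alpha\le1/2$, and from above for LCSF/LCQ (Theorem 2). The bounds agree up to absolute constants in the range stated in the abstract (Corollary 1).

Section 2 introduces the policies, and Section 3 solves the routed system. Section 4 proves the main result. Section 5 treats the slotted system, and Sections 6 and 7 conclude. The longer proofs are in the Appendix. None of our proofs uses the optimality theorem of [1].

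## 2. Scheduling Policies

### 2.1 Notation

Put $\ell=\log(1/q)$ and $c=L\ell$, and define
$$f(t)=\frac{1-q^t}{1-q^L},\qquad g(t)=\frac{\rho q^t}{1-\rho q^t},\qquad S=S(\rho)=\sum_{i=0}^{L-1}g(i).$$
A nonempty connected set meets $n$ given queues with probability $f(n)$. By concavity, $f(n)>n/L$ for $0<n<L$. We also have
$$1-f(n)=\chi(1-n/L),\qquad\text{where }\ \chi(u)=\frac{e^{cu}-1}{e^c-1}\ge\frac{cu}{e^c-1}.\tag{1}$$
The function $g$ is positive, decreasing and convex, and
$$\int_0^t g=\frac1\ell\log\frac{1-\rho q^t}{1-\rho}.\tag{2}$$

We list a state $\mathbf x$ in decreasing order, so that the longest queue has *rank* 1. We use the following functions of the state.

- $Q=|\mathbf x|$ is the total backlog.
- $N_h$ is the number of queues of length at least $h$, and $N=N_1$.
- $m_h=N_h-N_{h+1}$ is the number of queues of length $h$.
- $\phi_h=\sum_i(x_i-h)^+$. Thus $\phi_0=Q$ and $\phi_h-\phi_{h+1}=N_{h+1}$.

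### 2.2 The MB Policy

The imbalance index of [1], computed with a dummy queue $x_0=0$, is
$$\kappa(\mathbf x)=\sum_{0\le i<j\le L}|x_i-x_j|=\sum_{h\ge1}N_h(L+1-N_h).$$
Serving a queue of length $h\ge1$ changes $\kappa$ by $2N_h-L-2$. Idling is counted in [1] as a withdrawal from the dummy queue, and changes it by $L$. Joining a queue of length $h$ changes it by $L-2N_{h+1}$.

In continuous time, therefore, MB serves a longest connected queue. In the routed system it also sends each packet to a shortest connected queue.

### 2.3 The Preferred Order

Write $\mathbf x\prec\mathbf y$ if $\phi_h(\mathbf x)\le\phi_h(\mathbf y)$ for all $h\ge0$. This is weak majorization, which is called the preferred order in [1]. The next lemma is the standard rank coupling, as in [2, 10].

**Lemma 1.** *The relation $\mathbf x\prec\mathbf y$ is preserved by each of these operations:*

*(a) serving rank $i$ in $\mathbf x$, and either serving a rank $j\ge i$ in $\mathbf y$ or leaving $\mathbf y$ unchanged;*

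*(b) adding a packet at rank $i$ in $\mathbf x$ and at a rank $j\le i$ in $\mathbf y$.*

*Here serving an empty queue has no effect.*

*Proof.* Service at rank $i$ lowers $\phi_h$ by one exactly when $i\le N_{h+1}$. An arrival at rank $i$ raises it by one exactly when $i\le N_h$. Only levels with $\phi_h(\mathbf x)=\phi_h(\mathbf y)$ need checking. At such a level, the inequalities at the neighboring levels give $N_{h+1}(\mathbf x)\ge N_{h+1}(\mathbf y)$ and $N_h(\mathbf x)\le N_h(\mathbf y)$. For $h=0$ the latter holds because $N_0=L$. Both claims follow. ∎

Run two policies from the empty state, and give each event the same ranks in both systems. By Lemma 1, MB stochastically minimizes $Q$ at every time, in both continuous-time systems. We note two consequences.

First, serving a uniformly chosen connected queue, whether empty or not, turns the dedicated system into $L$ independent M/M/1 queues of load $\rho$. Hence MB is positive recurrent, and every moment of its backlog is bounded in time.

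Second, routing each packet to a uniformly chosen connected queue turns the routed system into the dedicated one. Hence the routed optimum is at most the dedicated optimum.

## 3. The Equilibrium of the Routed System

Let $(q)_n=\prod_{j=1}^n(1-q^j)$, and define
$$H(\mathbf x)=\sum_{1\le i<j\le L}(|x_i-x_j|-1)^+,\qquad w_L(\mathbf x)=q^{H(\mathbf x)}\frac{(q)_L}{\prod_{h\ge0}(q)_{m_h}}.$$
The exponent $H$ is the imbalance index minus $Q$ and minus the number of pairs of real queues with unequal lengths. Thus $\kappa$ plays the role of an energy in the following lemma.

**Lemma 2.** *Under MB the routed system is reversible, with stationary law proportional to $\rho^{|\mathbf x|}w_L(\mathbf x)$. Its backlog is distributed as a sum of $L$ independent geometric variables on $\{0,1,\dots\}$ with ratios $\rho,\rho q,\dots,\rho q^{L-1}$. In particular, its mean backlog is $S$.*

*Proof.* Let $\mathbf y$ arise from $\mathbf x$ by raising a queue from $h$ to $h+1$. In $\mathbf x$, put $a=L-N_h$ and $b=N_{h+2}$. The rates from $\mathbf x$ to $\mathbf y$ and back are
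$$\rho\,\frac{q^a(1-q^{m_h})}{1-q^L}\qquad\text{and}\qquad\frac{q^b(1-q^{m_{h+1}+1})}{1-q^L}.$$
Since $H(\mathbf y)-H(\mathbf x)=a-b$, their ratio is $\rho\,w_L(\mathbf y)/w_L(\mathbf x)$. This is detailed balance. Summing it over all transitions between backlogs $n$ and $n+1$ gives
$$\sum_{|\mathbf y|=n+1}w_L(\mathbf y)f(N(\mathbf y))=\sum_{|\mathbf x|=n}w_L(\mathbf x).$$

Next, $1-f(N)=q^N(1-q^{m_0})/(1-q^L)$, which vanishes unless some queue is empty. If $\mathbf y'$ is $\mathbf y$ with one empty queue deleted, then $H(\mathbf y)=H(\mathbf y')+|\mathbf y|-N$. Hence
$$w_L(\mathbf y)(1-f(N(\mathbf y)))=q^{|\mathbf y|}w_{L-1}(\mathbf y').$$
By these two identities, the series $\Phi_L(z)=\sum_{\mathbf x}z^{|\mathbf x|}w_L(\mathbf x)$ satisfies
$$\Phi_L(z)=z\Phi_L(z)+\Phi_{L-1}(qz),\qquad \Phi_0=1.$$
So $\Phi_L(z)=\prod_{i=0}^{L-1}(1-zq^i)^{-1}$. The generating function of $Q$ is $\Phi_L(\rho z)/\Phi_L(\rho)$, which proves the claim. ∎

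## 4. The Optimal Backlog of the Dedicated System

Under a non-idling policy, packets depart at rate $f(N)$. Consider an equilibrium with finite moments. The drifts of $Q$ and $Q(Q+1)/2$ vanish, so
$$Ef(N)=\rho,\qquad E[Qf(N)]=\rho(EQ+1).\tag{3}$$
Define $E^0[Y]=E[Y(1-f(N))]/(1-\rho)$. This is the expectation seen by a server that is forced to idle. By (3),
$$EQ=g(0)+E^0Q.\tag{4}$$

### 4.1 Three Upper Bounds

In this subsection $EQ$ refers to the dedicated system under MB. The proofs are in Appendices A–D.

**Lemma 3.** $EQ\le(1+q+\dots+q^{L-1})\,g(0)$.

The second bound is designed for sparse links. Put
$$T_L(r)=1-r^{2L}-2L(1-r)r^L-L(1-r)^2.$$

**Lemma 4.** *Let $L\ge2$ and $r=\sqrt q$. If $T_L(r)\ge0$, then under MB*
$$E^0\big[r^{-Q}\big]\le\frac{1-\rho r^{L-1}}{1-\rho}.$$

The third bound is designed for dense links. Put
$$J=\sum_{k=1}^{L-1}\frac{k(1-f(k))}{Lf(k)-k}.$$

**Lemma 5.** $EQ\le(1+J)\,g(0)+\int_0^{L-1}g$.

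The next lemma shows that one of the three bounds is always strong enough.

**Lemma 6.** *If $1+q+\dots+q^{L-1}>2$ and $T_L(\sqrt q)<0$, then $J\le0.82$.*

### 4.2 The Main Result

**Theorem 1.** *For all $L\ge1$ and all $p,\rho\in(0,1)$, the optimal mean backlog of the dedicated system satisfies*
$$S\le EQ\le2S,$$
*where $S$ is the optimal mean backlog of the routed system. Neither constant can be improved.*

*Proof.* The lower bound follows from Section 2.3 and Lemma 2. It is an equality for $L=1$. For the upper bound we consider three cases.

*Case 1: $1+q+\dots+q^{L-1}\le2$.* Lemma 3 gives $EQ\le2g(0)\le2S$.

In the remaining cases $L\ge3$ and $q>1/2$. Since $g$ is convex, the trapezoid rule gives
$$\int_0^{L-1}g\le S-\tfrac12g(0),\qquad\int_1^{L-1}g\le S-g(0)-\tfrac12g(1).\tag{5}$$

*Case 2: $T_L(\sqrt q)\ge0$.* By Lemma 4, Jensen's inequality, (2) and (5),
$$E^0Q\le\frac2\ell\log\frac{1-\rho q^{(L-1)/2}}{1-\rho}=2\int_0^{(L-1)/2}g\le2S-g(0).$$
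Now apply (4).

*Case 3: neither condition holds.* Then $J\le0.82$ by Lemma 6. Apply $\log(1+u)\le u/\sqrt{1+u}$ in (2), with $u=\rho p/(1-\rho)$. This gives
$$\int_0^1g\le a\sqrt{g(0)g(1)}\le\frac{a^2}6g(0)+\frac32g(1),\qquad a=\frac{p}{\ell\sqrt q}=\frac{\sinh(\ell/2)}{\ell/2}.$$
Since $\ell<\log2$, we have $a^2/6<1/(12\log^22)<0.18$. Lemma 5 and (5) now yield
$$EQ\le1.82\,g(0)+0.18\,g(0)+\tfrac32g(1)+S-g(0)-\tfrac12g(1)=S+g(0)+g(1)\le2S.$$

*Sharpness of the constant 2.* Fix $c>0$, let $q=e^{-c/L}$, and put $b=(e^c-1)/c>1$ and $u_h=1-EN_h/L$. The drift of $\phi_h$ vanishes, so $Ef(N_{h+1})=\rho\,EN_h/L$. By (1),
$$u_{h+1}\le b\,(1-\rho+u_h),\qquad u_0=0.$$
Hence $u_h\le(1-\rho)b^{h+1}/(b-1)$. Summing $1-u_h$ over $1\le h\le\log_b\frac1{1-\rho}$ gives
$$\frac{EQ}L\ge\log_b\frac1{1-\rho}-1-\frac{b^2}{(b-1)^2}.$$
On the other hand, (2) gives
$$\frac SL\le\frac{g(0)}L+\frac1c\log\frac1{1-\rho}.$$
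Letting $L\to\infty$ and then $\rho\to1$ shows that $\sup EQ/S\ge c/\log b$. This tends to 2 as $c\to0$. ∎

By Little's law, the same factor of two holds for the mean delay.

## 5. The Slotted System and the LCSF/LCQ Policy

The mean number of servers with at least one link is $\mu=K(1-q^L)$. The load is $\rho=\alpha L/\mu$, and we assume $\rho<1$.

The LCSF/LCQ policy of [1] takes the servers in increasing order of their numbers of links. We break ties by server index. Each server in turn serves its longest connected queue, and the queue lengths are updated before the next server acts.

**Theorem 2.** *Consider the slotted system with Bernoulli or Poisson arrivals.*

*(a) If $\alpha\le1/2$, then every policy, in any stationary regime, has*
$$EQ\ge\max\{\alpha L,\ S(\rho)/9\}.$$

*(b) Put $\tilde\rho=\rho$ for Poisson arrivals and $\tilde\rho=(L/\mu)\log\frac1{1-\alpha}$ for Bernoulli arrivals. If $\tilde\rho<\sigma<1$, then LCSF/LCQ is stable and has*
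$$EQ\le\alpha L+2S(\sigma)+\frac2{\sigma-\tilde\rho}.$$

The proof is in Appendices E and F. Part (b) rests on Theorem 1 and on an interchange lemma, which shows that of two consecutive servers, the less connected one should act first.

**Corollary 1.** *Let $\alpha\le1/2\le\rho$. If the arrivals are Bernoulli, assume also that $\alpha\le1-\rho$. Then the optimal stationary backlog and the backlog of LCSF/LCQ both lie between $\max\{\alpha L,S/9\}$ and $\alpha L+30S$.*

*Proof.* We have $\tilde\rho\le(1+\rho)/2$. For Bernoulli arrivals this follows from $\log\frac1{1-\alpha}\le\alpha+\frac{\alpha^2}{2(1-\alpha)}$. Take $\sigma=(3+\rho)/4$. Then
$$\frac2{\sigma-\tilde\rho}\le\frac8{1-\rho}\le16S.$$
Since $1-\sigma y\ge(1-\rho y)/4$ for $0\le y\le1$, we also have $S(\sigma)\le(4\sigma/\rho)S\le7S$. Now apply Theorem 2. ∎

## 6. Final Remarks

Theorem 1 and (2) imply that the dedicated system satisfies
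$$EQ\le\frac{2\rho}{1-\rho}+\frac2p\log\frac1{1-\rho}$$
for every $L$. In this symmetric continuous-time setting, the logarithm that multiplies $(1-\rho)^{-1}$ in [4] is only an additive term.

The sharp constant is proved only in continuous time, and we have not optimized the constants of Section 5. Corollary 1 does not cover Bernoulli arrivals with $\alpha>1-\rho$. The reason is that our upper bound dominates Bernoulli arrivals by Poisson arrivals of a larger rate.

## 7. Conclusion

We compared a system in which only the servers balance the queues with one in which the arrivals do so as well, over links with the same law. In the symmetric continuous-time model, the second kind of balancing reduces the optimal mean backlog by at most a factor of two, and this factor is sharp. The optimal backlog is therefore described by one explicit sum at every load, system size and link probability. In the range of Corollary 1, the same sum determines the order of the slotted optimum and shows that LCSF/LCQ is within a constant factor of it.

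## Appendix

### A. Proof of Lemma 3

The case $L=1$ is the M/M/1 queue, so let $L\ge2$. The mean length of the longest connected queue is $\sum_{h\ge1}f(N_h)$. The drift of $\sum_ix_i(x_i+1)/2$ therefore gives
$$E\sum_{h\ge1}f(N_h)=\rho\,(1+EQ/L).\tag{6}$$

The function $n/f(n)$ is convex, because $t/(1-e^{-t})=\frac t2+\frac t2\coth\frac t2$ is convex. On $[1,L]$ it lies below its chord $a+bn$, where $a+b=1/f(1)$, $a+bL=L$ and $b\ge0$. Thus $n\le f(n)(a+bn)$ for $n=0,\dots,L$. Summing over $n=N_1,N_2,\dots$ gives
$$Q\le a\sum_{h\ge1}f(N_h)+b\,Qf(N).$$
By (3) and (6), $EQ\le\rho/f(1)+\rho\,EQ$. Since $1/f(1)=1+q+\dots+q^{L-1}$, the lemma follows. ∎

### B. Proof of Lemma 4

*Step 1: a pointwise inequality.* Put $\xi(n)=f(n)-\frac{\rho n}Lr^{n-1}$, so that $\xi(L)=1-\rho r^{L-1}$. We claim that
$$\xi(n)\ge\frac{1-r^n}{1-r^L}\,\xi(L),\qquad n=0,\dots,L.\tag{7}$$
Equality holds at $n=0$ and $n=L$. For $0<n<L$ put $k=L-n$. Using $q=r^2$ and
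$$n(1-r^L)-Lr^k(1-r^n)=n(1-r^k)-kr^k(1-r^n),$$
we find
$$\frac{\xi(n)}{1-r^n}-\frac{\xi(L)}{1-r^L}=\frac{r^n-r^L}{1-r^L}\left[\frac1{1+r^L}-\frac{\rho\,\Gamma_n}{rL}\right],$$
where
$$\Gamma_n=\frac n{1-r^n}-\frac{kr^k}{1-r^k}=\frac L2+\frac n2\coth\frac{n\ell}4-\frac k2\coth\frac{k\ell}4.$$
Since $u\coth u$ is increasing, $\Gamma_n$ increases with $n$. It therefore suffices that
$$\Gamma_{L-1}=\frac{L(1-r)-(1-r^L)}{(1-r)(1-r^{L-1})}\le\frac{rL}{1+r^L}.$$
Clearing denominators turns this into $T_L(r)\ge0$. So (7) holds.

*Step 2: a test function.* Put $Z_h=r^{-\phi_h}$, so that $Z_{h+1}=Z_hr^{N_{h+1}}$. Exponentials of height functions are a familiar tool for $q$-deformed particle systems [11]. Let $\mathcal G$ be the generator under MB. The quantity $\phi_h$ rises at rate $\rho N_h/L$ and falls at rate $f(N_{h+1})$, so
$$\mathcal GZ_h=(1-r)Z_h\left[\frac{\rho N_h}{rL}-f(N_{h+1})\right].$$
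Define
$$F=\sum_{h\ge0}(Z_h-1)-\frac{Z_0}{1-r^L}.$$
Pairing the arrival term at level $h+1$ with the service term at level $h$ gives
$$\frac{\mathcal GF}{1-r}=\frac\rho rZ_0-\sum_{h\ge0}Z_h\,\xi(N_{h+1})-\frac{Z_0}{1-r^L}\left(\frac\rho r-f(N)\right).$$
Apply (7), and note that $\sum_hZ_h(1-r^{N_{h+1}})=Z_0-1$ by telescoping. We obtain
$$\frac{1-r^L}{1-r}\,\mathcal GF\le\xi(L)-r^{-Q}(1-f(N)).\tag{8}$$

*Step 3: averaging.* Since $\phi_h\ge\max\{0,Q-hL\}$, we have $Z_h\ge\max\{1,r^{hL}Z_0\}$. Hence
$$F=\sum_{h\ge0}\big(Z_h-1-r^{hL}Z_0\big)\ge-\sum_{h\ge0}\min\{1,r^{hL-Q}\}\ge-\frac QL-1-\frac1{1-r^L}.$$
Start the system empty. By Section 2.3, $EF(\mathbf X(t))$ is bounded below uniformly in $t$. Dynkin's formula applies, because $|F|$ grows at most exponentially in $Q$ and $Q(t)$ is at most a Poisson variable. Integrate (8) over $[0,t]$, divide by $t$ and let $t\to\infty$. Fatou's lemma gives
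$$E\big[r^{-Q}(1-f(N))\big]\le\xi(L)$$
in equilibrium. Dividing by $1-\rho$ completes the proof. ∎

### C. Proof of Lemma 5

Since MB is optimal, it suffices to prove the bound for the policy that serves the oldest packet among the connected queues. All expectations in this proof refer to that policy.

We use the product form for order-independent queues [12]. Suppose that packets of class $i$ arrive in independent Poisson streams of rates $\lambda_i$ and are listed by age. Suppose that the first $j$ packets together depart at a rate $\nu(i_1,\dots,i_j)>0$ that is symmetric in their classes and does not depend on later packets. Then $\prod_j\lambda_{i_j}/\nu(i_1,\dots,i_j)$ is an invariant measure. The summation below is of the kind used for symmetric capacity regions in [13].

Here $\lambda_i=\rho/L$ and $\nu=f(n_j)$, where $n_j$ is the number of distinct queues among the first $j$ packets. Call a packet *repeated* if its queue holds an older packet. Given $N=n$, the numbers of repeated packets with $n_j=k$, for $k=1,\dots,n$, are independent and geometric with ratios $k\rho/(Lf(k))\le\rho$. In particular, the measure is summable and has finite moments, so (3) and (4) apply.

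There are $Q-N$ repeated packets. Hence
$$E[(Q-N)(1-f(N))]=\sum_{k=1}^{L-1}\frac{k\rho}{Lf(k)-k\rho}\,E\big[(1-f(N))\mathbf 1_{\{N\ge k\}}\big]\le\rho J,$$
and so $E^0[Q-N]\le Jg(0)$.

For integers $n\ge0$ we have $q^{-n}\ge1+(1-q^n)/q$. Also $E[1-q^N]=\rho(1-q^L)$ by (3). Therefore
$$E^0\big[q^{-N}\big]=\frac{1-q^LE[q^{-N}]}{(1-q^L)(1-\rho)}\le\frac{1-\rho q^{L-1}}{1-\rho}.$$
Jensen's inequality and (2) give $E^0N\le\int_0^{L-1}g$. Substituting both bounds in (4) proves the lemma. ∎

### D. Proof of Lemma 6

The first hypothesis implies $L\ge3$ and $r=\sqrt q>1/\sqrt2$. For $L=3$ it implies $r>3/4$.

*Step 1: the sign of $T_L$.* The polynomial
$$\frac{T_L(r)}{1-r}=\sum_{j=0}^{2L-1}r^j-2Lr^L+Lr-L$$
has three sign changes in its coefficients. It vanishes together with its derivative at $r=1$, and it is negative at $r=0$. By Descartes' rule it has at most one root in $(0,1)$. So if $T_L(r_0)>0$ for some $r_0\in(0,1)$, then $T_L>0$ on $[r_0,1)$.

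Now $T_3(3/4)=7/4096>0$, and direct evaluation gives the following values.

| $L$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $T_L(1/\sqrt2)$ exceeds | 0.008 | 0.022 | 0.030 | 0.029 | 0.016 |

The hypothesis $T_L(r)<0$ therefore forces $L\ge9$. Put $v=\sqrt{3L}/2$ and $r_0=1-v/L$. Then
$$T_L(r_0)=\tfrac14-r_0^{2L}-2v\,r_0^L.$$
For $L=9$ this exceeds $0.005$. For $L\ge10$ we have $v>2.738$ and $r_0^L\le e^{-v-3/8}$, so the two subtracted terms total less than $0.246$. In both cases $T_L(r_0)>0$, and hence $r<r_0$.

*Step 2: the terms of $J$ decrease geometrically.* Put $\theta=\ell/2$. The $k$th term of $J$ is $R_k/(1-R_k)$, where
$$R_k=\frac{k(1-f(k))}{(L-k)f(k)}=r^L\,\frac{k\sinh((L-k)\theta)}{(L-k)\sinh(k\theta)}<1.$$
The Langevin function $\Lambda(u)=\coth u-1/u$ is concave on $[0,\infty)$ and vanishes at 0, so it is subadditive. Thus
$$\frac d{dk}\log R_k=-\theta\big[\Lambda(k\theta)+\Lambda((L-k)\theta)\big]\le-\theta\Lambda(L\theta)\le-\theta+\frac1L.$$
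It follows that $R_{k+1}/R_k\le re^{1/L}\le rL/(L-1)$. This is less than 1, since $L(1-r)>v>1$. The same bound then holds for the ratio of consecutive terms of $J$.

Since $f(1)\ge p$, the first term is at most $q/(Lp-1)$. Hence
$$J\le\frac{r^2}{L(1-r^2)-1}\cdot\frac{L-1}{L(1-r)-1}.$$
The right side increases with $r$. Evaluating it at $r_0$ gives
$$J\le\frac{L-1}L\cdot\frac23\cdot\frac{(v-3/4)^2}{(v-7/8)(v-1)}.$$
For $L=9$ this is below $0.74$. The last fraction decreases in $v$, so for $L\ge10$ the bound is below $0.814$, even without the factor $(L-1)/L$. ∎

### E. Proof of Theorem 2(a)

We may assume that $EQ<\infty$. The arrivals of the previous slot give $EQ\ge\alpha L$.

*Step 1: pooling.* Let $A$ be the number of arrivals in a slot, and let $B$ be the number of servers with a link. The backlog dominates the single queue $V'=V-M+A$, where $M=\min\{V,B\}$. In its equilibrium, $EM=\alpha L$ and $E[VM]\le\mu EV$. Equating second moments gives
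$$2(\mu-\alpha L)EV\ge\operatorname{Var}A+\operatorname{Var}M\ge\alpha L/2.$$
Hence $EQ\ge g(0)/4$.

*Step 2: an exponential moment.* Put $\beta=4c$, $z=e^{-\beta}$ and $m=L^{-1}\sum_iEz^{X_i}$. Let $Y_i$ be the number of packets withdrawn from queue $i$. Let $X^*$ be the largest queue length in an independent nonempty connected set. By (1) and the convexity of $\chi$,
$$Ez^{X^*}=\sum_{h\ge0}(1-z)z^hE\chi(1-N_{h+1}/L)\ge\chi(m).$$
A busy server serves a queue no longer than its longest connected queue. On average, $\mu(1-\rho)$ servers have a link and remain idle. Therefore
$$E\sum_iY_iz^{X_i}\ge\mu\,[\chi(m)-(1-\rho)].$$

Let $a$ be the generating function of one queue's arrivals, evaluated at $z$. Then $a\ge1-\alpha(1-z)$. Since $\alpha\le1/2$, this gives $1/a-1\le2\alpha\tanh(\beta/2)\le\alpha\beta$. Stationarity and the inequality $z^{x-y}\ge z^x+(e^\beta-1)yz^x$, valid for integers $y\ge0$, now yield
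$$Lm\alpha\beta\ge Lm(1/a-1)\ge(e^\beta-1)\,\mu\,[\chi(m)-(1-\rho)].$$
We have $\beta/(e^\beta-1)\le e^{-2c}$, and $m\le e^c\chi(m)$ by (1). It follows that
$$\chi(m)\le\frac{1-\rho}{1-\rho q^L}.\tag{9}$$

*Step 3: conclusion.* Let $\zeta$ be the piecewise linear interpolation of $k\mapsto z^k$ on the nonnegative integers. It is convex, so $m\ge\zeta(EQ/L)$. We claim that $\log\chi(\zeta(t))\ge-5ct$ for all $t\ge0$. This holds at $t=0$, and at positive integers by (1). It holds between integers because $\log\chi$ is concave.

Combining the claim with (9) and (2) gives $5EQ\ge\int_0^Lg\ge S-g(0)$. With Step 1, we obtain $S\le9EQ$. ∎

### F. Proof of Theorem 2(b)

We use the following Markov kernels, and write products in time order.

- $U$ adds a packet to a uniformly chosen queue.
- $D_d$ serves the longest of $d$ uniformly chosen distinct queues.
- $D$ serves the longest queue of a nonempty connected set.

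Write $P\preceq P'$ if, whenever $\mathbf x\prec\mathbf y$, the outcomes of $P$ from $\mathbf x$ and of $P'$ from $\mathbf y$ can be coupled in the preferred order. This relation is transitive and is preserved by products. By Lemma 1, each kernel above satisfies $P\preceq P$. So products of these kernels need only be compared from a common initial state.

**Lemma 7.** *We have $UD\preceq DU$. If $d\le d'$, then $D_dD_{d'}\preceq D_{d'}D_d$.*

*Proof.* For the first claim, use the same arrival queue and the same connected set in both orders. A server acting after the arrival can copy the action it would have taken before the arrival. By Lemma 1, serving the longest connected queue is at least as good.

For the second claim, the two served ranks are independent. Under $D_d$, rank $i$ has probability $b_d(i)=\binom{L-i}{d-1}/\binom Ld$. The unordered pair of ranks has the same law in both orders.

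Consider a pair $i<j$. Serving rank $j$ first lowers $\phi_h$ by exactly $\mathbf 1_{\{i\le N_{h+1}\}}+\mathbf 1_{\{j\le N_{h+1}\}}$ in total, where $N_{h+1}$ refers to the initial state. Serving rank $i$ first lowers it by at most this amount. So it is better to serve rank $j$ first. This order is at least as likely when $D_d$ acts first, because
$$b_d(j)\,b_{d'}(i)\ge b_{d'}(j)\,b_d(i).$$
The inequality is trivial if its right side vanishes. Otherwise it holds because $\binom n{d'-1}/\binom n{d-1}$ is nondecreasing in $n$. ∎

*Proof of Theorem 2(b).* Given the numbers of links of the servers, their connected sets are independent and uniform. By Lemma 7, LCSF/LCQ is at least as good as taking the servers in index order. The latter rule applies $D^B$, where $B$ is binomial with mean $\mu$.

A Bernoulli variable of mean $\alpha$ is dominated by a Poisson variable of mean $\log\frac1{1-\alpha}$. For either arrival law, one slot's arrivals are therefore dominated by $U^A$, where $A$ is Poisson with mean $\mu\tilde\rho$. Starting empty, the state after $n$ rounds of arrivals and service is dominated by the outcome of
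$$U^{A_1}D^{B_1}\cdots U^{A_n}D^{B_n}.$$

Let $C_1,C_2,\dots$ be independent geometric variables on $\{0,1,\dots\}$ with mean $\sigma$. Condition on all the counts, and hold the factors $U$ in a waiting room. Just before the $j$th factor $D$, release $C_j$ of them, inserting extra factors $U$ if too few are waiting. Postponing a factor $U$ can only make the outcome worse, by Lemma 7, and so can inserting one. The state is thus dominated by the outcome of
$$U^{C_1}D\cdots U^{C_k}D\;U^{W_n},\qquad k=B_1+\dots+B_n.\tag{10}$$
Here $W_0=0$ and $W_n=(W_{n-1}+A_n-C^{(n)})^+$, where $C^{(n)}$ is the sum of the $B_n$ geometric variables used in round $n$.

Let $\pi$ be the equilibrium of the dedicated system under MB at load $\sigma$, and let $P=E[U^{C_1}]$. Iterating the balance equation $(1+\sigma)\pi=\pi D+\sigma\pi U$ gives $\pi=\pi DP$. So $\pi D$ is invariant under $PD$. The empty state is minimal, and $k$ is independent of the $C_j$. By Theorem 1, the part of (10) before $U^{W_n}$ therefore leaves a mean backlog of at most $2S(\sigma)$.

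The increments $A_n-C^{(n)}$ are i.i.d. with mean $-\mu(\sigma-\tilde\rho)$. Their variance is
$$\mu\tilde\rho+\mu\sigma(1+\sigma)+\sigma^2\operatorname{Var}B\le4\mu.$$
Kingman's inequality [14] bounds the mean of such a reflected walk by the increment variance divided by twice the absolute drift. Hence $EW_n\le2/(\sigma-\tilde\rho)$.

Adding one slot's actual arrivals contributes $\alpha L$. The resulting bound is uniform in $n$, so the chain is positive recurrent and its stationary mean satisfies the same bound. ∎
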